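# Quantum crypticity is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical device that writes a pattern without foreknowledge of its own output generally dissipates heat, and the least amount is set by the pattern's *crypticity*. Quantum memory is known to lower this cost. Here we seek the ultimate quantum limit: Landauer's bound, minimized over all finite-dimensional causal quantum generators, in the limit of many symbols per cycle. We prove that no algorithm can compute it, even for finite Markov chains with rational transition probabilities. Nor is there a computable bound on the memory needed to approach it. For generators whose memory refines the causal states, a class containing all classical causal generators and the standard q-machines, the least dissipation is uncomputable for any number of symbols per cycle. For that class and higher-order Markov chains, it cannot even be estimated to within a fixed multiple of $k_{\rm B}T$ per long cycle. The cause is that randomness in a quantum memory allows phases to be replaced by non-commuting unitaries. We show that the resulting heat encodes arbitrary optimizations of traces of unitaries, and then apply MIP\* = RE.

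---

How much heat must be wasted to create a pattern? Garner, Thompson, Vedral and Gu [1] answered this for classical devices that act *causally*, knowing no more about the pattern's future than its past reveals. The best such device is the simplest one, the $\epsilon$-machine of computational mechanics [2], and its dissipation is governed by the crypticity [3]. They closed by asking whether this heat is fundamental, or whether more exotic information processing could avoid it.

Quantum models known as q-machines need less memory than $\epsilon$-machines [4], and can be improved by tuning their phases [5]. Loomis and Crutchfield showed that they also dissipate less [6], but that those which compress memory are never perfectly efficient [7]. Elliott extended both conclusions to implementations of general hidden Markov models [8], and Thompson et al. found similar savings for agents, including a case where a larger quantum memory performs better [9]. These works evaluate particular constructions. They leave open the quantum counterpart of the theorem of [1]: given a pattern, what is the least heat over *all* causal quantum generators, and which generator achieves it? Causality is essential to the question, since even classical devices can make the dissipation arbitrarily small if they may decide their outputs in advance [10, 11].

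Here we show that this question has no algorithmic answer. In the limit of long cycles, the quantum limit is uncomputable for Markov chains whose classical limit is a single conditional entropy. The principle that simpler is thermodynamically better also fails, since no computable amount of memory always suffices to approach the optimum.

Our source of undecidability is the theorem MIP\* = RE [12]. Uncomputability has recently been established for some quantum channel capacities [13, 14], with [14] also using a higher-order term in the expansion of an entropy. In our problem the input is entirely classical. The main task is to control the entropies of every quantum device that reproduces it, uniformly in the device's dimension.

**Quantum pattern generators.** A pattern is a stationary process $\ldots X^{0}X^{1}X^2\ldots$ on a finite alphabet, with past $\overleftarrow X$, future $\overrightarrow X$, entropy rate $h_\mu$ and excess entropy $E=I(\overleftarrow X;\overrightarrow X)$. Two pasts belong to the same *causal state* if they predict the same future statistics. All patterns considered here have finitely many causal states. We measure entropy in nats and heat in units of $k_{\rm B}T$.

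A *generator* consists of a finite-dimensional quantum memory $R$, completely positive maps $\mathcal E_x$ whose sum preserves the trace, and a state $\rho$ fixed by this sum. It writes the classical word $x^1\ldots x^k$ with probability $\operatorname{tr}[\mathcal E_{x^k}\cdots\mathcal E_{x^1}(\rho)]$. The memory state conditioned on the last $k$ outputs is a bounded martingale in $k$, and so converges almost surely to a state $\rho_{\overleftarrow x}$. We say that the generator has *rank at most $r$* if almost all these states do. Rank one, meaning pure memory states, is the quantum form of unifilarity.

As in [1], each cycle writes $k$ symbols (the *stride*), and an ideal extractor then recovers their free energy. By Landauer's principle, the heat dissipated per cycle is at least
$$
\chi_R(k)=kh_\mu-H(X^1\!\ldots X^k\,|\,R^k), \tag{1}
$$
where $R^k$ is the memory after these symbols are written. This bound is attainable when many independent copies of a generator run in parallel [6, 8], and we refer to it as the generator's dissipation. For long strides it tends to
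$$
\chi_R(\infty)=I(\overleftarrow X;R)-E .
$$

**Causal memory.** In [1], every configuration that the memory can take after a past $\overleftarrow x$ must generate $P(\overrightarrow X|\overleftarrow x)$. We impose the same requirement. A generator is *causal* if, for almost every past, every unit vector in the support of $\rho_{\overleftarrow x}$ generates $P(\overrightarrow X|\overleftarrow x)$. Equivalently, a system that purifies $\rho_{\overleftarrow x}$ is independent of the future: the memory holds no *oracular information*. The *quantum crypticity* of a pattern is
$$
\chi_q:=\inf\{\chi_R(\infty): R\text{ is a causal generator of the pattern}\}. \tag{2}
$$
Restricted to classical generators, this infimum is the usual crypticity [1].

Some of our statements concern a narrower class. A generator is *refining* if each causal state $s$ has a subspace $\mathcal H_s$ that contains the support of $\rho_{\overleftarrow x}$ for almost all $\overleftarrow x\in s$, and whose unit vectors all generate $P(\overrightarrow X|s)$. Every classical causal generator is refining. So is every causal generator whose state depends only on the causal state, including the q-machines of [4, 5].

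**Echo patterns.** One family of patterns will suffice. Let $V^t$ be independent and uniform on $n$ values, and let $p(y|v)$ be a classical channel with rational entries and distinct rows. The *echo pattern with delay $N$* is
$$
X^t=(V^t,Y^t),\qquad Y^t\sim p(\,\cdot\,|V^{t-N}),
$$
with independent uses of the channel. Each symbol thus contains a fresh random value and a noisy echo of an earlier one. The causal state is the list of the last $N$ values of $V$, and the classical crypticity is $N\,H(V|Y)$. For $N=1$, the pattern is a Markov chain in which symbols two steps apart are independent.

**Randomness as a quantum resource.** To generate this chain, a q-machine stores $v$ as the state $\sum_y e^{i\phi_{yv}}\sqrt{p(y|v)}\,|y\rangle$. Suppose we adjoin a maximally mixed register of dimension $d$, and replace each phase by a unitary on that register:
$$
J_v=\sum_y\sqrt{p(y|v)}\;|y\rangle\otimes U_{yv},\qquad \rho_v=J_vJ_v^\dagger/d . \tag{3}
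$$
Every vector in the range of $J_v$ yields the statistics $p(y|v)$, so this memory is causal.

The register increases the memory's entropy, in line with the finding that mixed causal models never have less entropy than the best pure ones [15]. However, dissipation depends on what the memory *knows*, and the register's own entropy cancels from eq. (1). Classically, such randomness brings no benefit [1]. Here it gives access to overlaps between memory states that commuting phases cannot produce.

For suitable channels, the heat saved depends at third order on traces of products of the $U_{yv}$ around closed loops, as in a lattice gauge theory. In the *Technical Appendix* we prove that no causal memory, of any dimension, improves on eq. (3) at this order (Theorem 4). We then show that any real trace polynomial with rational coefficients can be programmed into these loops (Theorem 6).

**The quantum limit cannot be computed.** This leads to our main result.

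> *Result 1)* No algorithm, given a finite Markov chain with rational transition probabilities and a rational $\delta>0$, returns $\chi_q$ to within $\delta$. The same holds for the least dissipation of refining generators at any fixed stride $1\le k\le\infty$.

**Simpler is not thermodynamically better.** The classical optimum needs one memory configuration per causal state. The quantum optimum obeys no comparable bound.

> *Result 2)* For every computable function $f$ with positive integer values, there are a rational Markov chain $\mathcal P$ and a rational $\delta>0$ such that every causal generator of rank at most $f(\mathcal P,\delta)$ has $\chi_R(\infty)>\chi_q+\delta$. This covers all causal generators of at most that dimension, and all pure-state generators of any dimension.

The differences in heat behind these results are small. For refining generators, delaying the echo makes them as large as we please.

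> *Result 3)* Fix any rational $\Delta>0$. No algorithm, given an echo pattern, returns the least long-stride dissipation of its refining generators to within $\Delta$. Moreover, for every computable $f$ there is an echo pattern $\mathcal P$ with a refining generator that dissipates, at long stride, at least $\Delta$ less than every refining generator of dimension at most $f(\mathcal P)$.

**Simple example.** The advantage of mixed memory can be seen without MIP\* = RE. The commutator $g_1g_2g_1^{-1}g_2^{-1}$ equals $+1$ for phases, but $-1$ for two anticommuting Pauli matrices. Programming this word into an echo pattern gives a Markov chain with 37 causal states. For this chain, eq. (3) with a single maximally mixed qubit dissipates strictly less than every q-machine at every stride, and strictly less than every pure-state generator at long stride.

**More exotic memory.** Eq. (3) still makes sense if the register is described by a von Neumann algebra $\mathcal N$ with a tracial state $\tau$. Entropies are then taken with respect to the trace $\operatorname{tr}\otimes\tau$.

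> *Result 4)* There is a rational Markov chain for which a causal memory of this kind makes the entropic bound (1) strictly smaller than $\chi_q$, at every stride.

No sequence of finite causal quantum generators approaches the long-stride performance of this memory. We make no claim that it exists in nature.

**Discussion and outlook.** Classically, the minimal heat of causal pattern generation, and the device that attains it, can be read off from the $\epsilon$-machine. We have shown that no general procedure of this kind exists for quantum memory. In particular, no computable construction can return a near-optimal causal generator for every Markov chain and every accuracy. The obstruction tolerates a small amount of oracular information (Lemma 8).

Our results have definite limits. They concern algorithms that take the pattern as input, with no bound on its alphabet, and do not exhibit one pattern whose $\chi_q$ is an uncomputable number. The margin in Result 3 is per cycle, not per symbol. We treat one generator per tape, and make no claim about memories shared between tapes, or about the minimal memory *entropy*. Finally, at finite stride our lower bounds need the refining property, and the optimum over all causal generators at finite stride remains open.

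## References

1. A. J. P. Garner, J. Thompson, V. Vedral and M. Gu, Phys. Rev. E **95**, 042140 (2017); arXiv:1510.00010.
2. J. P. Crutchfield and K. Young, Phys. Rev. Lett. **63**, 105 (1989).
3. J. P. Crutchfield, C. J. Ellison and J. R. Mahoney, Phys. Rev. Lett. **103**, 094101 (2009).
4. M. Gu, K. Wiesner, E. Rieper and V. Vedral, Nat. Commun. **3**, 762 (2012); J. R. Mahoney, C. Aghamohammadi and J. P. Crutchfield, Sci. Rep. **6**, 20495 (2016).
5. Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco and M. Gu, arXiv:1810.09668.
6. S. P. Loomis and J. P. Crutchfield, arXiv:1911.00998.
7. S. P. Loomis and J. P. Crutchfield, arXiv:2001.02258.
8. T. J. Elliott, arXiv:2105.06285.
9. J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott and M. Gu, arXiv:2503.19896.
10. A. B. Boyd, D. Mandal and J. P. Crutchfield, arXiv:1708.03030.
11. A. J. P. Garner, arXiv:1912.03217.
12. Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, arXiv:2001.04383.
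13. A. Bhattacharyya, A. Mehta and Y. Zhao, arXiv:2601.22471.
14. M. Xiao, arXiv:2612.19998.
15. J. Thompson, A. J. P. Garner, J. R. Mahoney, J. P. Crutchfield, V. Vedral and M. Gu, arXiv:1712.02368, Appendix E.
16. F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991).
17. L. Gao and C. Rouzé, Arch. Ration. Mech. Anal. **245**, 183 (2022).
18. A. Connes, Ann. Math. **104**, 73 (1976).
19. T. Vidick, J. Math. Phys. **63**, 022201 (2022).
20. I. Goldbring and B. Hart, arXiv:2006.05629.
21. S.-J. Kim, V. Paulsen and C. Schafhauser, J. Math. Phys. **59**, 032201 (2018).
22. V. Paulsen, S. Severini, D. Stahlke, I. Todorov and A. Winter, J. Funct. Anal. **270**, 2188 (2016).
23. A. Winter, Commun. Math. Phys. **347**, 291 (2016).

---

## TECHNICAL APPENDIX

**Encodings.** An *encoding* of the channel $p$ consists of states $\rho_v$ and a POVM $\{M_y\}$ on a finite-dimensional space, such that
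$$
J_v^\dagger M_yJ_v=p(y|v)\,\mathbb 1 , \tag{4}
$$
where $J_v$ is an isometry onto the support of $\rho_v$. By polarization, eq. (4) says that every unit vector in this support yields $p(\cdot|v)$. The encoding's *saving* is the conditional entropy $H(V|R)$ for uniform $V$. For $1\le r\le\infty$, let $\Gamma_r$ be the supremum of the saving over encodings whose states have rank at most $r$.

**Lemma 1** (Reduction to encodings). *Consider the echo pattern with delay $N$. Let $1\le k\le\infty$ and $j=\min(k,N)$.*

i. *Every encoding yields a refining generator with $\chi_R(k)=j\,[H(V|Y)-H(V|R)]$.*

ii. *Every refining generator with $\dim\mathcal H_s\le r$ for all $s$ has $\chi_R(k)\ge j\,[H(V|Y)-\Gamma_r]$.*

iii. *If $N=1$, every causal generator of rank at most $r$ has $\chi_R(\infty)\ge H(V|Y)-\Gamma_r$.*

*In particular, $\chi_q=H(V|Y)-\Gamma_\infty$ when $N=1$.*

*Proof.* We have $h_\mu=\ln n+H(Y|V)$. In a block of $k$ symbols, exactly $j$ echoes refer to values outside the block, so $H(X^1\ldots X^k)=kh_\mu+jI(V;Y)$. Hence
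$$
\chi_R(k)=I(X^1\!\ldots X^k;R^k)-jI(V;Y).
$$
In (i) and (ii) it suffices to treat finite $k$.

i. Use $N$ registers holding $\rho_{V^{t-N+1}},\ldots,\rho_{V^t}$. At each step, measure $\{M_y\}$ on the oldest register and discard it. Then draw a uniform $v$, output $(v,y)$, and append $\rho_v$. By eq. (4), this generator is refining. The block $X^1\ldots X^k$ specifies the states of $j$ registers and is independent of the others, so the mutual information above is $jI(V;R)$.

ii. By the chain rule,
$$
I(X^1\!\ldots X^k;R^k)\ge\sum_{i=k-j+1}^{k}I(V^i;R^k\,|\,V^{i+1}\!\ldots V^k).
$$
For the $i$th term, run the generator on until time $t=i+N-1\ge k$. By data processing and the chain rule, this term is at least $I(V^i;R^t|V^{i+1}\ldots V^t)$. Now $V^i\ldots V^t$ is the causal state at time $t$, and the next echo is that of $V^i$. Thus for each value of $V^{i+1}\ldots V^t$, the conditional memory states form an encoding of rank at most $r$, with $M_y=\sum_{v'}\mathcal E^\dagger_{(v',y)}(\mathbb 1)$. Each term is therefore at least $\ln n-\Gamma_r$.

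iii. Let $Z$ be the past with its last value $V^0$ omitted. Then $V^0$ is independent of $Z$, and for almost every $z$ the states $\rho_{z,v}$ form an encoding of rank at most $r$. Hence $I(\overleftarrow X;R)\ge I(V^0;R|Z)\ge\ln n-\Gamma_r$. ∎

**Networks.** A *network* has $n$ vertices and a set of *edges*, each containing two or three vertices. We require it to be connected, with any two vertices sharing at most one edge. Each edge $e$ has a rational weight $c_e\in[\theta,1]$, where $\theta>0$.

Distinct vertices $u,v$ in an edge $e$ are *adjacent*, and we write $c_{uv}=c_e$. In expressions involving an adjacent pair, $e$ always denotes their common edge. A *triangle* is any set of three mutually adjacent vertices, and has weight $c_\triangle=c_{uv}c_{vw}c_{wu}$. Let $m=\sum_{\{u,v\}}c_{uv}^2\le n^2/2$, summed over adjacent pairs.

A *connection* of dimension $d$ assigns a $d\times d$ unitary $U_{ev}$ to each $v\in e$. Writing $A_{uv}=U_{eu}^\dagger U_{ev}$ and $\tau=\operatorname{tr}/d$, we define its *action*
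$$
\Phi(U)=-\sum_{\triangle=\{u,v,w\}}c_\triangle\operatorname{Re}\tau(A_{uv}A_{vw}A_{wu}).
$$
Let $\Phi_r$ be the supremum over finite dimensions $d\le r$. Note that $|\Phi_r|\le n^3/6$.

For rational $0<\gamma\le1/(2n)$, the network defines a channel. On input $v$, it outputs each edge $e\ni v$ with probability $\gamma c_e$, and otherwise outputs $v$ itself.

Take any encoding of this channel, and regard each $\rho_v$ as an operator on the domain of $J_v$. By eq. (4), the operators $U_{ev}:=M_e^{1/2}J_v/\sqrt{\gamma c_e}$ are isometries, although they need not be unitary. We again write $A_{uv}=U_{eu}^\dagger U_{ev}$. Inserting $\sum_yM_y=\mathbb 1$ shows that the block matrix $G=(J_u^\dagger J_v)_{u,v}$ is
$$
G=\mathbb 1+\gamma B,
$$
where $B_{uv}=c_{uv}A_{uv}$ for adjacent vertices and all other blocks vanish. Each block is a contraction, so $\|B\|\le n$. Finally, define
$$
\Sigma=\frac1n\bigoplus_v\rho_v,\qquad \xi_{ev}=U_{ev}\,\rho_v^{1/2}\,U_{ev}^\dagger,\qquad \eta_{uv}=\|\xi_{eu}-\xi_{ev}\|_2 ,
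$$
where $\|\cdot\|_2$ is the unnormalized Hilbert–Schmidt norm. Thus $\|\xi_{ev}\|_2=1$.

**Lemma 2** (Two bounds on the saving). *Every encoding of the network's channel satisfies*
$$
H(V|R)\le\operatorname{tr}(\Sigma\,G\ln G), \tag{5}
$$
*with equality if $\Sigma\propto\mathbb 1$, and also*
$$
nH(V|R)\le\frac{\gamma^2}{1-n\gamma}\Big(m-\frac12\sum_{\{u,v\}}c_{uv}^2\eta_{uv}^2\Big). \tag{6}
$$

*Proof.* The average memory state has the same non-zero spectrum as $\omega=\Sigma^{1/2}G\Sigma^{1/2}$. Since $\omega$ and $\Sigma$ have the same diagonal blocks,
$$
H(V|R)=H(\Sigma)-H(\omega)=D(\omega\|\Sigma).
$$
Hiai and Petz [16] proved that the relative entropy of positive definite states is at most the Belavkin–Staszewski relative entropy, which equals $\operatorname{tr}(\Sigma\,G\ln G)$ for $G=\Sigma^{-1/2}\omega\Sigma^{-1/2}$. The two agree for commuting states. This proves (5).

For (6) we use a comparison argument as in [17]. Put $\Xi=\omega-\Sigma$, $\omega_s=\Sigma+s\Xi$ and $\varphi(s)=D(\omega_s\|\Sigma)$ for $s\in[0,1]$. Then $\varphi(0)=\varphi'(0)=0$, and
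$$
\varphi''(s)=\int_0^\infty\operatorname{tr}\big[\Xi(\omega_s+z)^{-1}\Xi(\omega_s+z)^{-1}\big]\,dz .
$$
We have $\omega_s\ge a\Sigma$ with $a=1-n\gamma$, and $\operatorname{tr}(\Xi C\Xi C)$ is monotone in $C\ge0$. Replacing $\omega_s$ by $a\Sigma$ therefore gives an upper bound. In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$,
$$
\varphi''(s)\le\sum_{i,j}\int_0^\infty\frac{\gamma^2\sigma_i\sigma_j|B_{ij}|^2\,dz}{(a\sigma_i+z)(a\sigma_j+z)}\le\frac{\gamma^2}{a}\operatorname{tr}(B\Sigma^{1/2}B\Sigma^{1/2}),
$$
because each denominator is at least $(a\sqrt{\sigma_i\sigma_j}+z)^2$. The last trace equals $\frac2n\sum_{\{u,v\}}c_{uv}^2\operatorname{tr}(\xi_{eu}\xi_{ev})$, and $\operatorname{tr}(\xi_{eu}\xi_{ev})=1-\eta_{uv}^2/2$. The claim follows from $\varphi(1)\le\frac12\max\varphi''$. ∎

Inequality (6) forces the $\eta_{uv}$ of a good encoding to be small. We next show that such an encoding behaves like a mixture of connections. The method is Connes' decomposition into spectral layers [18], which Vidick has applied to nonlocal games [19].

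**Lemma 3** (Rounding to connections). *Suppose an encoding has rank at most $r$, and that $\bar\kappa:=2\sum_{\{u,v\}}\eta_{uv}\le1$. Then*
$$
-n\operatorname{tr}(\Sigma B^3)\le6\Phi_r+21n^3\sqrt{\bar\kappa}.
$$

*Proof.* For $t>0$, let $P_v$ project onto the eigenvalues of $\rho_v$ exceeding $t$. Define the following functions of $t$:
$$
d_v=\operatorname{tr}P_v,\quad d=\max_vd_v\le r,\quad Q_{ev}=U_{ev}P_vU_{ev}^\dagger,\quad \kappa=\sum_{\{u,v\}}\|Q_{eu}-Q_{ev}\|_2^2 .
$$
Note that $Q_{ev}$ projects onto the eigenvalues of $\xi_{ev}^2$ exceeding $t$. Let $\xi_{eu}$ and $\xi_{ev}$ have eigenvalues $a_i$ and $b_j$, with orthonormal eigenbases $|a_i\rangle$ and $|b_j\rangle$. By Cauchy–Schwarz,
$$
\int_0^\infty\!\|Q_{eu}-Q_{ev}\|_2^2\,dt=\sum_{i,j}|\langle a_i|b_j\rangle|^2|a_i^2-b_j^2|\le\eta_{uv}\|\xi_{eu}+\xi_{ev}\|_2\le2\eta_{uv}.
$$
Hence $\int\kappa\,dt\le\bar\kappa$. Adjacent vertices satisfy $|d_u-d_v|\le\|Q_{eu}-Q_{ev}\|_2^2$, so connectedness gives $d-d_v\le\kappa$. Since $\int P_v\,dt=\rho_v$, it follows that $1\le\int d\,dt\le1+\bar\kappa$.

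Fix $t$ with $d\ge1$. Choose partial isometries $O_v$ from $\mathbb C^d$ with $O_vO_v^\dagger=P_v$, and put $K_{ev}=U_{ev}O_v$, so that $K_{ev}K_{ev}^\dagger=Q_{ev}$. In each edge $e$, choose a reference vertex $o$. For $v\in e$, the $d\times d$ contraction $K_{eo}^\dagger K_{ev}$ satisfies
$$
\|K_{eo}^\dagger K_{ev}\|_2^2=\tfrac12\big(d_o+d_v-\|Q_{eo}-Q_{ev}\|_2^2\big)\ge d-\tfrac32\kappa .
$$
Its singular values $s_i$ thus obey $\sum(1-s_i)^2\le\sum(1-s_i^2)\le\frac32\kappa$. So it lies within $\sqrt{3\kappa/2}$ of a unitary polar factor $\hat U_{ev}$.

These unitaries form a connection of dimension $d$. The product $\hat A_{uv}=\hat U_{eu}^\dagger\hat U_{ev}$ is within $2\sqrt{3\kappa/2}$ of $K_{eu}^\dagger Q_{eo}K_{ev}$. Replacing $Q_{eo}$ by $Q_{ev}$ costs at most a further $\sqrt\kappa$, whence
$$
\|\hat A_{uv}-O_u^\dagger A_{uv}O_v\|_2\le4\sqrt\kappa . \tag{7}
$$
Moreover, $P_uA_{uv}-A_{uv}P_v=U_{eu}^\dagger(Q_{eu}-Q_{ev})U_{ev}$, so $\|P_uA_{uv}(\mathbb 1-P_v)\|_2\le\sqrt\kappa$.

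Now consider $\operatorname{tr}(P_uA_{uv}A_{vw}A_{wu})$ for a triangle. Since $\|P_u\|_2\le\sqrt d$, inserting $P_v$ after $A_{uv}$, and then $P_w$ after $A_{vw}$, changes it by at most $2\sqrt{\kappa d}$. The result is the trace of a product of three contractions of the form $O_u^\dagger A_{uv}O_v$. Applying (7) to each gives
$$
\big|\operatorname{tr}(P_uA_{uv}A_{vw}A_{wu})-\operatorname{tr}(\hat A_{uv}\hat A_{vw}\hat A_{wu})\big|\le14\sqrt{\kappa d}.
$$
Summing over the at most $n^3$ ordered triangles,
$$
-\sum_{(u,v,w)}c_\triangle\operatorname{Re}\operatorname{tr}(P_uA_{uv}A_{vw}A_{wu})\le6d\,\Phi_r+14n^3\sqrt{\kappa d}.
$$
This also holds when $d=0$. Integrated over $t$, the left side becomes $-n\operatorname{tr}(\Sigma B^3)$. By Cauchy–Schwarz, the right side becomes at most $6\Phi_r+n^3\bar\kappa+14n^3\sqrt{2\bar\kappa}$, which proves the claim. ∎

**Theorem 4** (Optimal saving to third order). *If $\gamma\le\theta^2/(4n^5)$, then for every $1\le r\le\infty$ the network's channel satisfies*
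$$
\big|\,n\Gamma_r-m\gamma^2-\Phi_r\gamma^3\,\big|\le6n^5\theta^{-1/2}\gamma^{13/4}.
$$

*Proof.* For $|b|\le\frac12$, the function $(1+b)\ln(1+b)$ differs from $b+b^2/2-b^3/6$ by at most $b^4/6$. Since $\operatorname{tr}(\Sigma B)=0$,
$$
\Big|\operatorname{tr}(\Sigma\,G\ln G)-\frac{\gamma^2}2\operatorname{tr}(\Sigma B^2)+\frac{\gamma^3}6\operatorname{tr}(\Sigma B^3)\Big|\le\frac{n^4\gamma^4}6 . \tag{8}
$$

For the lower bound, take a connection and use eq. (3), with $U_{vv}=\mathbb 1$ and $M_y=|y\rangle\langle y|\otimes\mathbb 1$. Then $\Sigma\propto\mathbb 1$, $n\operatorname{tr}(\Sigma B^2)=2m$ and $n\operatorname{tr}(\Sigma B^3)=-6\Phi(U)$. Equality in (5) gives
$$
nH(V|R)\ge m\gamma^2+\Phi(U)\gamma^3-n^5\gamma^4/6 . \tag{9}
$$

For the upper bound, take any encoding of rank at most $r$. We may assume $nH(V|R)\ge m\gamma^2-n^3\gamma^3/6$, as otherwise there is nothing to prove. Then (6) gives
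$$
\frac{\theta^2}2\sum_{\{u,v\}}\eta_{uv}^2\le mn\gamma+\frac{n^3\gamma}6\le\frac23n^3\gamma .
$$
By Cauchy–Schwarz, $\bar\kappa\le2n^{5/2}\gamma^{1/2}/\theta\le1$. Combining (5), (8) and Lemma 3 with $n\operatorname{tr}(\Sigma B^2)\le2m$, we find
$$
nH(V|R)\le m\gamma^2+\Phi_r\gamma^3+5n^{17/4}\theta^{-1/2}\gamma^{13/4}+n^5\gamma^4/6 ,
$$
which proves the claim. ∎

**Programming the action.** A *trace polynomial* is a finite sum $F(g)=\sum_ja_j\operatorname{Re}\tau(w_j(g))$, where the $a_j$ are rational and the $w_j$ are reduced words in unitaries $g_1,g_2,\ldots$ and their inverses. Let $F_r$ be its supremum over finite dimensions $d\le r$.

**Lemma 5** (Words as triangles). *Suppose every $a_j=\pm1$. For each rational $\theta\in(0,1]$, one can construct a network, with $n$ independent of $\theta$, and a rational $\Phi^0$, such that for all $r$*
$$
0\le\Phi_r-\Phi^0-\theta^3F_r\le n^3\theta^5 .
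$$

*Proof.* Put $L_{uv}=-A_{uv}$, and call the product of these *links* along a closed walk its *holonomy*. The action is then the weighted sum of $\operatorname{Re}\tau$ of the triangles' holonomies. On an edge with two vertices, $L_{uv}=L_{vu}^\dagger$ is an arbitrary unitary. On an edge with three vertices, the holonomy is forced to be $-\mathbb 1$.

Start from a base vertex. Attach to it one three-vertex edge, forming a loop $\ell_0$. All further edges will have two vertices, and all weights are $1$ unless stated otherwise. For each variable $g_i$, attach a cycle $\ell_i$ of length four, and identify $g_i$ with its holonomy. These loops meet only at the base vertex.

For each term of $F$, form a closed walk that traverses $\ell_0$ twice if $a_j=1$ and three times if $a_j=-1$, and then spells out $w_j$ along the $\ell_i$. Its holonomy is $a_jw_j(g)$. Write it as $v_0,v_1,\ldots,v_q=v_0$, with indices modulo $q$. Then $q\ge6$ and $v_{i-1}\ne v_{i+1}$. For each term separately, add the following new vertices:

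- A ring $z_1,\ldots,z_q$, with $z_i$ joined to $v_{i-1}$, $v_i$ and $z_{i+1}$.
- Three vertices $u_1,u_2,u_3$, joined to each other with weight $\theta$. Join $u_1$ to $z_1,z_2$; join $u_2$ to $z_2,z_3$; and join $u_3$ to $z_3,\ldots,z_q,z_1$.

This creates one *inner* triangle $\{u_1,u_2,u_3\}$, of weight $\theta^3$. The other new triangles have weight at least $\theta$, and form a *collar* between the walk and the inner triangle. They are $\{v_{i-1},v_i,z_i\}$ and $\{v_i,z_i,z_{i+1}\}$, one triangle joining each ring edge to some $u_l$, and $\{u_1,z_2,u_2\}$, $\{u_2,z_3,u_3\}$, $\{u_3,z_1,u_1\}$. The only remaining triangle in the network is $\ell_0$, which contributes $-1$ to the action. Let $\Phi^0$ be the total weight of all collar triangles, minus $1$.

For the lower bound, choose links on the $\ell_i$ realizing any given $g$. Assign the new links in this order: all $z_iv_{i-1}$; all $z_iv_i$; all $z_iz_{i+1}$; the links from each $u_l$ to the ring, as listed; and the inner triangle. Each link completes at most one collar triangle, so we can give every collar triangle holonomy $\mathbb 1$.

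Now, for an arbitrary connection, deform the walk into the inner triangle. Replace each step $v_{i-1}v_i$ by $v_{i-1}z_iv_i$, and then shorten each $z_iv_iz_{i+1}$ to $z_iz_{i+1}$. Divert each ring edge through its vertex $u_l$, cancel the backtracks $u_3z_iu_3$, and shorten the three remaining detours. This crosses each collar triangle exactly once.

Write $\operatorname{Re}\tau$ of a collar triangle's holonomy as $1-\eta_\triangle^2/2$, so that $\eta_\triangle\ge0$ is the holonomy's normalized Hilbert–Schmidt distance from $\mathbb 1$. Crossing that triangle changes $\tau$ of the walk's holonomy by at most $\eta_\triangle$. The connection built above thus has action $\Phi^0+\theta^3F(g)$, while in general
$$
\Phi(U)\le\Phi^0+\theta^3F(g)+\sum_{\rm collar}\Big(\theta^3\eta_\triangle-\frac\theta2\eta_\triangle^2\Big).
$$
Each summand is at most $\theta^5/2$, which proves the upper bound. ∎

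**Theorem 6** (Heat encodes every trace polynomial). *Given a trace polynomial $F$ and a rational $\delta>0$, one can compute a rational channel with distinct rows, and rationals $\alpha$ and $\lambda>0$, such that*
$$
|\Gamma_r-\alpha-\lambda F_r|\le\lambda\delta\qquad\text{for all }1\le r\le\infty .
$$

*Proof.* By rescaling $F$ and repeating words, we may assume $a_j=\pm1$. Use the channel of the network in Lemma 5, and set $\alpha=(m\gamma^2+\Phi^0\gamma^3)/n$ and $\lambda=\gamma^3\theta^3/n$. By Theorem 4, the error is at most
$$
\lambda\big(n^3\theta^2+6n^5\theta^{-7/2}\gamma^{1/4}\big).
$$
Choose first $\theta$, and then $\gamma\le\theta^2/(4n^5)$, so that the bracket is at most $\delta$. ∎

**The halting problem.** A nonlocal game consists of a rational distribution $\pi(i,j)$ on pairs of questions from a finite set, and a predicate $\mathrm{win}(i,j,a,b)\in\{0,1\}$ on questions and answers $a,b\in\{1,\ldots,\nu\}$. For POVMs $\{C^i_a\}_a$ on a common finite-dimensional space, define the *tracial value*
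$$
\sum_{i,j,a,b}\pi(i,j)\,\mathrm{win}(i,j,a,b)\,\tau(C^i_aC^j_b). \tag{10}
$$
We use MIP\* = RE [12] in the following form (see [20, Theorems 3.4 and 3.7] and [21, Theorem 3.6]). *From a Turing machine $\mathcal M$ one can compute a game with two properties. If $\mathcal M$ halts, the supremum of (10) over finite-dimensional projective measurements is $1$. If $\mathcal M$ does not halt, every finite-dimensional entangled strategy wins with probability at most $\frac12$.*

**Lemma 7** (Games as words). *From $\mathcal M$ one can compute a trace polynomial $F$ with $F_\infty>0.9$ if $\mathcal M$ halts, and $F_\infty\le0.5$ otherwise.*

*Proof.* Partition $[0,1]$ into $\nu$ equal intervals, with midpoints $t_a$. Let $\beta_a(t)$ be the probability that the fraction of heads in $20\nu^2$ tosses of a coin with bias $t$ falls in the $a$th interval. The $\beta_a$ are integer polynomials that are non-negative on $[0,1]$ and sum to $1$. By Chebyshev's inequality, $\beta_a(t_a)\ge0.95$.

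Take one unitary $g_i$ per question, and let $F(g)$ be the value (10) of the POVMs
$$
C^i_a=\beta_a\big((2+g_i+g_i^{-1})/4\big).
$$
This is real, and is a rational combination of traces of words, so it is a trace polynomial. It is also the winning probability when one player measures $C^i_a$, and the other the transpose of $C^j_b$, on a maximally entangled state. Thus $F_\infty\le0.5$ if $\mathcal M$ does not halt.

Conversely, given projective measurements $\Pi^i_a$, put $g_i=\sum_ae^{\mathrm i\phi_a}\Pi^i_a$ with $(1+\cos\phi_a)/2=t_a$. Then $C^i_a\ge0.95\,\Pi^i_a$, so $F(g)$ is at least $0.95^2>0.9$ times their tracial value. ∎

Apply Theorem 6 to this polynomial with $\delta=0.05$, and define the computable number $w=H(V|Y)-\alpha-0.75\lambda$. The resulting channel satisfies
$$
\begin{aligned}
\mathcal M\text{ halts}\quad&\Longrightarrow\quad H(V|Y)-\Gamma_\infty<w-\lambda/10,\\
F_r\le0.6\quad&\Longrightarrow\quad H(V|Y)-\Gamma_r\ \ge w+\lambda/10 .
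\end{aligned} \tag{11}
$$

**Result 1** (Quantum crypticity is uncomputable). *No algorithm approximates $\chi_q$, or the least dissipation of refining generators at a fixed stride, to a given accuracy for all finite rational Markov chains.*

*Proof.* Take the echo pattern of the above channel with $N=1$. By Lemma 1, each of these quantities equals $H(V|Y)-\Gamma_\infty$. By (11) with $r=\infty$, computing it and $w$ to within $\lambda/100$ would decide whether $\mathcal M$ halts. ∎

**Result 2** (No computable memory bound). *For every computable $f$, there are a rational Markov chain $\mathcal P$ and a rational $\delta>0$ such that all causal generators of rank at most $f(\mathcal P,\delta)$ have $\chi_R(\infty)>\chi_q+\delta$.*

*Proof.* From $\mathcal M$, compute the same chain $\mathcal P$, and set $\delta=\lambda/5$ and $r=f(\mathcal P,\delta)$. For finite $r$, one can compute $F_r$ to any accuracy by searching a finite net of unitaries. If $F_r>0.6$ held for every halting $\mathcal M$, this would decide the halting problem. So some halting $\mathcal M$ has $F_r\le0.6$. Both lines of (11) apply to this machine, and Lemma 1(i, iii) gives the claim. ∎

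**Result 3** (Arbitrarily large margins). *For refining generators of echo patterns at long stride, the least dissipation cannot be approximated to within any fixed $\Delta$, and no computable dimension always comes within $\Delta$ of it.*

*Proof.* Use the same channel, with delay $N=\lceil20\Delta/\lambda\rceil$. By Lemma 1(i, ii), the least dissipation is $N[H(V|Y)-\Gamma_\infty]$. By (11), it is below $Nw-2\Delta$ if $\mathcal M$ halts, and at least $Nw+2\Delta$ otherwise. This proves the first claim.

For the second, set $r=f(\mathcal P)$. As before, some halting $\mathcal M$ has $F_r\le0.6$. Every refining generator of dimension at most $r$ then dissipates at least $Nw+2\Delta$, while some refining generator dissipates less than $Nw-2\Delta$. ∎

**Result 4** (Memory beyond finite dimensions). *For some rational Markov chain, eq. (3) with unitaries in a tracial von Neumann algebra gives $\chi_R(k)<\chi_q$ for all $k$.*

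*Proof.* The set of machines whose game has synchronous commuting value $1$ is co-recursively enumerable [20, Theorem 7.3]. It contains every halting machine, and so must also contain some $\mathcal M$ that does not halt. Synchronous commuting strategies are given by projective measurements in tracial von Neumann algebras [22]. The construction in Lemma 7 therefore gives unitaries in some $(\mathcal N,\tau)$ with $F(g)>0.9$. Extend them to a connection as in Lemma 5.

With respect to $\operatorname{tr}\otimes\tau$, the memory states now have densities $J_vJ_v^\dagger$, which are projections of trace one. Their average is $JJ^\dagger/n$, where $J$ is the row of operators $J_v$. Since $JJ^\dagger$ and $J^\dagger J=G$ have equal traces of all positive powers,
$$
\ln n-I(V;R)=\tfrac1n(\operatorname{tr}\otimes\tau)(G\ln G).
$$
This is the equality case of (5), so (9) and Lemma 1(i) hold unchanged. For $N=1$, we obtain $\chi_R(k)<w-\lambda/10$ at every stride. But $\mathcal M$ does not halt, so (11) gives $\chi_q\ge w+\lambda/10$. ∎

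**Example** (Further details of the simple example). Let $F=-\operatorname{Re}\tau(g_1g_2g_1^{-1}g_2^{-1})$, so that $F_1=-1$ and $F_2=1$. In Lemma 5, the loops have $9$ vertices, the ring has $9+16=25$, and the inner triangle has $3$. Hence $n=37$. Theorem 6 with $\delta=\frac12$ gives $\Gamma_1\le\alpha-\lambda/2$, while by (9) the connection built from Pauli matrices saves at least $\alpha+\lambda/2$. The claims in the main text now follow from Lemma 1.

**Lemma 8** (Tolerance to oracular information). *Let a generator, not necessarily causal, produce an echo pattern with $N=1$. Let $\zeta$ be the mutual information between its next symbol and a purifying system for $\rho_{\overleftarrow x}$, averaged over pasts. Then*
$$
\chi_R(\infty)\ge\chi_q-\Omega(\sqrt\zeta),\qquad \Omega(x):=2x\ln n+(1+x)\ln(1+x)-x\ln x .
$$

*Proof.* Fix a past ending in $v$, with mutual information $\zeta'$. Apply the isometry $\sum_y|y\rangle\otimes M_y^{1/2}$ to the purified memory, obtaining $\sum_y\sqrt{p(y|v)}\,|y\rangle|\psi_y\rangle$. Let $\tilde\rho_y$ be the marginal of $\psi_y$ on the purifying system, and $\tilde\rho$ the average of these marginals.

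By Uhlmann's theorem, we may replace each $\psi_y$ by a purification of $\tilde\rho$ having overlap $o_y=\|\tilde\rho_y^{1/2}\tilde\rho^{1/2}\|_1$ with it. The purifying system is then independent of $y$, so the new memory state satisfies eq. (4) for the measurement of $|y\rangle$. Since $D(\tilde\rho_y\|\tilde\rho)\ge-2\ln o_y\ge2(1-o_y)$, the total overlap is at least $1-\zeta'/2$. The trace distance between the old and new states is thus at most $\sqrt{\zeta'}$.

States at trace distance $x$ have conditional entropies $H(V|R)$ differing by at most $\Omega(x)$, whatever the dimension of $R$ [23]. As $\Omega$ is concave and increasing, averaging over pasts in the proof of Lemma 1(iii) gives the claim. ∎
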